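# Uniqueness of Ordinal Embedding via Optimal Packings

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal embedding of points $x_1,\ldots,x_n\in\mathbb R^d$ is a configuration $y_1,\ldots,y_n\in\mathbb R^d$ that reproduces every strict inequality between their distances. Kleindessner and von Luxburg (2014) proved that such embeddings approach similarity transformations as the points fill up a domain, even if distances are only compared locally. We give a short, self-contained proof. It rests on one inequality, which follows from the triangle inequality and the fact that an optimal packing of a ball cannot be improved.

**Keywords:** non-metric multidimensional scaling, isotonic mapping, packing

## 1. Introduction

In ordinal embedding, points $x_1,\ldots,x_n\in\mathbb R^d$ are observed only through comparisons of their Euclidean distances. One looks for points $y_1,\ldots,y_n\in\mathbb R^d$ with

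$$\|x_i-x_j\|<\|x_k-x_l\|\ \Rightarrow\ \|y_i-y_j\|<\|y_k-y_l\|.$$

The problem goes back to Shepard (1962) and Kruskal (1964). Shepard (1966) argued that for large $n$ the solution should be nearly unique up to a similarity transformation. This is the main theorem of Kleindessner and von Luxburg (2014, Theorem 4). Their proof tracks perturbed grids and cross-polytopes and applies an approximation theorem of Alestalo et al. (2001).

The simplest earlier proof we know of is due to Arias-Castro (2017, Theorems 1 and 2). He passes to a pointwise limit of the embeddings by a diagonal argument, and we adopt this idea. The main work is then to identify the limit. For this he bounds its modulus of continuity, extends it continuously, shows that the extension preserves midpoints, deduces that it is affine, and concludes that it is a similarity. Arias-Castro et al. (2023) build on this result. The analogues for geodesic spaces (Le Gouic, 2015) and spheres (Coda and Arias-Castro, 2026) also go through midpoints.

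We replace this route by a direct comparison of the factors by which different pairs of points are stretched (Lemma 4). Suppose one pair $z,w$ is stretched by the factor $\lambda$. Then the ball around $z$ through $w$ is mapped into a ball $\lambda$ times as large. A fine optimal packing of the first ball must therefore contain two points whose images are at most $\lambda$ times the packing distance apart. Using these two points as a ruler, we find that no pair is stretched by more than $\lambda$. By symmetry, all pairs are stretched equally. The argument needs no continuity estimate, continuous extension, midpoint construction or dyadic induction, and it is the same in every dimension.

Packings already occur in Kleindessner and von Luxburg (2014, Lemma 11) and Arias-Castro (2017, Lemma 3). There they are counted by volume, which loses a dimension-dependent constant and only shows that close points have close images. Our observation is that an *optimal* packing loses nothing, because the same unknown optimum appears in the domain and in the image and cancels. Extremal packings are used in a similar spirit in the textbook proof that a compact metric space is not isometric to a proper subset of itself (Burago et al., 2001, Section 1.6). Chaining small distances is familiar from proofs of the theorem of Beckman and Quarles (1953). Our proof does not rely on any of these results.

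## 2. Setup, definitions and notation

Strict inequalities can be lost in a limit, so we work with a slightly larger class of functions than the isotonic ones.

**Definition 1 (Monotone and isotonic functions)** *Let $\Omega\subseteq\mathbb R^d$. A function $f:\Omega\to\mathbb R^d$ is* monotone *if for all $x,y,z,w\in\Omega$,*

$$\|x-y\|<\|z-w\|\ \Rightarrow\ \|f(x)-f(y)\|\le\|f(z)-f(w)\|.\tag{1}$$

*It is* isotonic *if (1) holds with a strict inequality on the right. It is* weakly monotone *if (1) holds whenever $x=z$.*

Thus ordinal embeddings are isotonic functions on finite sets, and isotonic functions are monotone. Pointwise limits of (weakly) monotone functions are (weakly) monotone.

Let $\mathcal S$ be the set of maps $x\mapsto\lambda Ox+b$ on $\mathbb R^d$, where $O$ is orthogonal, $b\in\mathbb R^d$, and $\lambda\ge0$ is the *scale factor*. Those with $\lambda>0$ are the *similarity transformations*, and the others are constant. We write $U_r(z)$ for the open ball of radius $r$ around $z$, and $\|f-g\|_{\infty(X)}=\sup_{x\in X}\|f(x)-g(x)\|$.

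## 3. Main results

We first state the result for infinite sets, from which the finite case will follow.

**Theorem 2 (Monotone on a dense set implies similarity or constant)** *Let $\Omega$ be a dense subset of a nonempty, open and connected set $G\subseteq\mathbb R^d$, and let $f:\Omega\to\mathbb R^d$. Suppose that every point of $G$ has a neighborhood $V$ such that $f$ is monotone on $\Omega\cap V$. Then $f$ is the restriction of a map in $\mathcal S$.*

This corresponds to Theorem 3 of Kleindessner and von Luxburg (2014) and Theorem 1 of Arias-Castro (2017). The local condition has to be imposed at all points of $G$, not only at those of $\Omega$: consider $f(x)=|x|$ on $\mathbb R\setminus\{0\}$.

**Theorem 3 (Monotone on finite sets implies approximate similarity)** *Let $G_1,\ldots,G_k\subseteq\mathbb R^d$ be nonempty, bounded and open sets whose union $G$ is connected. Put $K_i=\overline{G_i}$ and $K=\bigcup_{i=1}^kK_i$. Let $(x_n)_{n\in\mathbb N}$ be a dense sequence in $K$, and put $\mathcal X_n=\{x_1,\ldots,x_n\}$. Let $0<R<\infty$, and for each $n$ let $\varphi_n:\mathcal X_n\to U_R(0)\subseteq\mathbb R^d$ be monotone on each of the sets $\mathcal X_n\cap K_i$. Then there are similarity transformations $S_n$ with*

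$$\|S_n-\varphi_n\|_{\infty(\mathcal X_n)}\to0\quad\text{as }n\to\infty.$$

If the $G_i$ are balls and the $\varphi_n$ are isotonic on each $\mathcal X_n\cap K_i$, this is exactly Theorem 4 of Kleindessner and von Luxburg (2014). The case $k=1$ is their global version, and general $k$ is their local version.

Sections 4 and 5 contain the complete proofs. Appendix A, which they do not use, shows that both theorems also hold for weakly monotone functions.

## 4. Proof of Theorem 2 (the infinite case)

For $m\ge2$, let $\sigma_m$ be the best separation that $m$ points in the closed unit ball of $\mathbb R^d$ can achieve:

$$\sigma_m=\max_{\|u_1\|,\ldots,\|u_m\|\le1}\ \min_{i\ne j}\|u_i-u_j\|>0.$$

The maximum exists by compactness. By the pigeonhole principle $\sigma_m\to0$ as $m\to\infty$, since the ball can be covered by finitely many sets of arbitrarily small diameter.

**Lemma 4 (One pair bounds the stretch of all pairs)** *Let $\Omega$ be a dense subset of an open ball $B\subseteq\mathbb R^d$, and let $f:\Omega\to\mathbb R^d$ be monotone. Let $z\ne w$ be points of $\Omega$, and put $s=\|z-w\|$ and $t=\|f(z)-f(w)\|$. If $U_s(z)\subseteq B$, then*

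$$\|f(x)-f(y)\|\le\frac ts\,\|x-y\|\quad\text{for all }x,y\in\Omega.$$

**Proof** Fix $m\ge2$ and $0<h<\sigma_ms$.

*Packing.* Scale an optimal configuration by a factor strictly between $h/\sigma_m$ and $s$, and translate it by $z$. This gives $m$ points in $U_s(z)$ with mutual distances greater than $h$. These conditions are open, so we may take the points in $\Omega$. Each of them is closer to $z$ than $w$ is, so their images lie within distance $t$ of $f(z)$. By the definition of $\sigma_m$, two of the $m$ points, say $p$ and $q$, satisfy

$$\|p-q\|>h\quad\text{and}\quad\|f(p)-f(q)\|\le\sigma_mt.\tag{2}$$

*Chaining.* The segment from $x$ to $y$ lies in $B$. Cut it into $\lfloor\|x-y\|/h\rfloor+1$ equal steps. Each step is shorter than $h$, and this remains true after moving the inner division points slightly so that they lie in $\Omega$. By (1) and (2), the images of consecutive points are at most $\sigma_mt$ apart. Hence

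$$\|f(x)-f(y)\|\le\left(\frac{\|x-y\|}{h}+1\right)\sigma_mt.\tag{3}$$

As $h\uparrow\sigma_ms$, the right-hand side tends to $\frac ts\|x-y\|+\sigma_mt$. Now let $m\to\infty$. ■

The remaining two steps, extending a similarity and gluing local pieces, are standard (compare Kleindessner and von Luxburg, 2014, Lemmas A and B). We include the proofs.

**Lemma 5 (Constant stretch implies membership in $\mathcal S$)** *Let $A$ be a dense subset of an open ball in $\mathbb R^d$, and let $\lambda\ge0$. If $f:A\to\mathbb R^d$ satisfies $\|f(x)-f(y)\|=\lambda\|x-y\|$ for all $x,y\in A$, then $f$ is the restriction of a map in $\mathcal S$.*

**Proof** If $\lambda=0$, then $f$ is constant. Otherwise, translate and rescale so that $0\in A$, $f(0)=0$ and $\lambda=1$. By polarization, $f$ preserves inner products. Choose a basis $v_1,\ldots,v_d$ of $\mathbb R^d$ in $A$. The linear map $O$ with $Ov_j=f(v_j)$ is then orthogonal. For $x\in A$ we have $\langle f(x),Ov_j\rangle=\langle x,v_j\rangle=\langle Ox,Ov_j\rangle$ for all $j$, so $f(x)=Ox$. ■

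**Proof of Theorem 2** Given $c\in G$, choose $r>0$ such that $B=U_{3r}(c)\subseteq G$ and $f$ is monotone on $\Omega\cap B$. Put $V_c=U_r(c)$. Any distinct $z,w\in\Omega\cap V_c$ satisfy $U_{\|z-w\|}(z)\subseteq B$. So Lemma 4 gives

$$\frac{\|f(x)-f(y)\|}{\|x-y\|}\le\frac{\|f(z)-f(w)\|}{\|z-w\|}$$

for all $x\ne y$ and $z\ne w$ in $\Omega\cap V_c$. Exchanging the two pairs gives equality. By Lemma 5, $f$ agrees on $\Omega\cap V_c$ with some $S_c\in\mathcal S$.

If $c'\in V_c$, the affine maps $S_c$ and $S_{c'}$ agree on a dense subset of the nonempty open set $V_c\cap V_{c'}$, so they are equal. Thus $c\mapsto S_c$ is locally constant. Since $G$ is connected, it is constant. ■

## 5. Proof of Theorem 3 (the finite case)

Put $\mathcal X=\{x_n:n\in\mathbb N\}$. Since $G_i$ is open, $\mathcal X\cap G_i$ is dense in $K_i$. Let

$$e_n=\inf_{S\in\mathcal S}\|S-\varphi_n\|_{\infty(\mathcal X_n)}.$$

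Constant maps are uniform limits on $K$ of similarity transformations, so leaving them out does not change the infimum. It therefore suffices to show that $e_n\to0$. Suppose instead that $e_n\ge\varepsilon>0$ along a subsequence.

**Pointwise convergence.** For each $x$ in the countable set $\mathcal X$, the values $\varphi_n(x)$ are defined for large $n$ and lie in $U_R(0)$. By the diagonal argument, a further subsequence converges at every point of $\mathcal X$. From now on, $n$ runs through this subsequence. The limit is monotone on each $\mathcal X\cap G_i$. By Theorem 2 it agrees on $\mathcal X\cap G$ with some $S\in\mathcal S$. Let $\lambda$ be the scale factor of $S$.

**Uniform convergence.** Fix $i$ and $\eta>0$. The open balls

$$U_{\|a-a'\|}(a),\qquad a,a'\in\mathcal X\cap G_i,\quad0<\|a-a'\|<\eta,$$

cover $K_i$. Indeed, given $x\in K_i$, first choose $a'$ with $0<\|x-a'\|<\eta$, and then choose $a$ close enough to $x$. By compactness, finitely many pairs $(a,a')$ suffice, and for large $n$ all their points lie in $\mathcal X_n$.

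Every $x\in\mathcal X_n\cap K_i$ satisfies $\|a-x\|<\|a-a'\|<\eta$ for one of these pairs. By monotonicity,

$$\begin{aligned}\|\varphi_n(x)-S(x)\|&\le\|\varphi_n(x)-\varphi_n(a)\|+\|\varphi_n(a)-S(a)\|+\|S(a)-S(x)\|\\&\le\|\varphi_n(a')-\varphi_n(a)\|+\|\varphi_n(a)-S(a)\|+\lambda\eta.\end{aligned}$$

The last line depends on $x$ only through the pair $(a,a')$, and it converges to $\lambda\|a-a'\|+\lambda\eta\le2\lambda\eta$. There are finitely many pairs and finitely many indices $i$, so

$$\limsup_n\|S-\varphi_n\|_{\infty(\mathcal X_n)}\le2\lambda\eta.$$

For small $\eta$ this contradicts $e_n\ge\varepsilon$. ■

## 6. Discussion

The uniqueness of ordinal embedding comes down to Lemma 4. We close with three remarks on its scope.

(1) The packing step is where we use that domain and image have the same dimension. This assumption cannot simply be dropped: the map $x\mapsto(\cos x,\sin x)$ preserves the order of distances on $(0,\pi)$, but does not scale them by a constant.

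(2) The inner product enters only in Lemma 5. Lemma 4 and its proof hold unchanged for any norm on $\mathbb R^d$, provided the same norm is used in the domain and in the image.

(3) Like the original theorem, Theorem 3 gives no rate of convergence. Rates are proved in Arias-Castro (2017, Theorem 3) and, for $d=1$, in Ellenberg and Jain (2019). It would be interesting to know whether optimal packings also simplify those proofs.

## Appendix A. An additional lemma for weakly monotone functions

The chaining step of Lemma 4 is the only place where we applied (1) to two pairs without a common point. The next lemma avoids this by walking with slowly decreasing steps. Chains of this kind appear in Kleindessner and von Luxburg (2014, Lemma 6) and Arias-Castro (2017, Lemma 4).

**Lemma A (Chaining with triplets)** *Let $\Omega$ be a dense subset of an open ball in $\mathbb R^d$, and let $f:\Omega\to\mathbb R^d$ be weakly monotone. Suppose that $p,q\in\Omega$ satisfy $\|p-q\|>h>0$ and $\|f(p)-f(q)\|\le L$. Then*

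$$\|f(x)-f(y)\|\le\left(\frac{\|x-y\|}{h}+3\right)L\quad\text{for all }x,y\in\Omega.$$

**Proof** Call $u\in\Omega$ *good* if it has a witness $v\in\Omega$ with $\|u-v\|>h$ and $\|f(u)-f(v)\|\le L$. The point $p$ is good. Let $u$ be good with witness $v$, and let $y\in\Omega$ be any target.

- If $\|u-y\|\le h$, then $\|u-y\|<\|u-v\|$, so $\|f(u)-f(y)\|\le L$.
- If $\|u-y\|>h$, consider the open conditions $h<\|u-u'\|<\|u-v\|$ and $\|u'-y\|<\|u-y\|-h$. They hold for a point $u'$ on the segment from $u$ to $y$ at distance slightly more than $h$ from $u$. Hence they hold for some $u'\in\Omega$. Then $\|f(u)-f(u')\|\le L$, and $u'$ is good with witness $u$.

So from any good $u$ we reach a good point within distance $h$ of $y$ in at most $\|u-y\|/h$ steps, and $\|f(u)-f(y)\|\le(\|u-y\|/h+1)L$.

Now walk from $p$ toward $x$ to find a good $u$ with $\|u-x\|\le h$. Then

$$\|f(x)-f(y)\|\le\|f(x)-f(u)\|+\|f(u)-f(y)\|\le L+\left(\frac{\|x-y\|+h}{h}+1\right)L.\qquad■$$

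With $L=\sigma_mt$, Lemma A gives (3) with $3$ in place of $1$, and the extra term still vanishes as $m\to\infty$. Hence Lemma 4 and Theorems 2 and 3 hold with "weakly monotone" in place of "monotone".

For weakly monotone functions, Arias-Castro (2017, Theorem 2) proves uniform convergence on the part of the domain covered by interior balls of a fixed radius, and remarks that Lipschitz boundaries can also be handled. The argument above gives uniform convergence on the whole sample with no condition on the boundary.
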